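\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{From multinomial quotients to multiscale large deviations:\\
a short proof for the reinforced multinomial process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Camilli, Contucci and Mingione on the
large deviations of the hierarchical reinforced multinomial process. We first
write the law of each level as a quotient of two ordinary multinomial
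probabilities. The rate function then appears as a linear combination of
divergences between marginals, from which its continuity and its unique zero
can be read off. We then obtain the lower bound from the most probable outcome
of the same process under another base measure, so that no discretization has
to be constructed. The only asymptotic tool is the comparison of $\log j!$
with an integral.
\end{abstract}

\section{Introduction}

Multiscale measures describe systems whose degrees of freedom reach equilibrium
one group after another, each group at its own temperature. They occur in
mean-field spin glasses \cite{Guerra}, in Langevin dynamics with separated time
scales \cite{AMM} and in statistical learning \cite{AA}. Like the Gibbs
measure, they solve a maximum-entropy problem, but the entropy is split into
conditional entropies, one for each level, and these receive unequal weights
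\cite{AA,CCM}.

Camilli, Contucci and Mingione \cite{CCM} found a random experiment that
produces such weights. One drops $n$ balls through a tree of nested boxes.
Before the balls in a box are sent to its children at level $\ell$, their
number is multiplied by $m_\ell$ and rounded down. The main theorem of their
paper \cite[Theorem~6]{CCM} gives a local estimate and a large deviation
principle for the resulting empirical measure. In the rate function, the
conditional Kullback--Leibler divergence of level $\ell$ has weight
$m_1\cdots m_\ell$.

The proof in \cite{CCM} applies the multinomial estimate to each parent box
separately. A similar computation, for cascades on trees without rescaling and
with all occupation numbers large, appears in \cite{Monthus}. Working box by
box leads to conditional distributions, which are singular where the mass of a
parent vanishes. Accordingly, \cite{CCM} sets the empty boxes apart, bounds the
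conditional divergences uniformly in order to replace populations by marginals,
proves continuity through perspective functions, and finds the zero of the rate
function by induction on the levels. The lower bound also requires outcomes
close to a prescribed measure, which are built by recursive largest-remainder
rounding.

Our purpose is to prove the full theorem without these steps. We use two
observations.
\begin{enumerate}
\item A whole level of the process is a single multinomial sample conditioned
on its totals in the parent boxes. Its probability is therefore a quotient of
two multinomial probabilities, and its cost is a difference of two
unconditional divergences. These are continuous on the closed simplex.
\item The set of possible outcomes does not depend on the base measure. To find
an outcome close to $w$, take the most probable one when the base measure is
$w$. The local estimate itself shows that this choice works.
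\end{enumerate}

Both observations adapt classical ideas. The conditioning identity is standard
for contingency tables \cite{Agresti}, and corresponds to the counting of
conditional types in information theory \cite{Csiszar}. That a most probable
type has at least inverse-polynomial probability is a familiar device of the
method of types \cite[\S2.1]{DZ}, and proving lower bounds by a change of
measure goes back to Cram\'er. Linear combinations of divergences between
marginals were studied by Asadi and Abbe \cite{AA}. From \cite{CCM} we keep the
remark that rounding errors stay bounded (their Lemma~7), the use of a uniform
estimate for single outcomes (their Lemma~8), and the usual union bound. All of
these are proved below.

Section~\ref{sec:def} defines the process. Section~\ref{sec:ldp} proves
Boltzmann's estimate in the form we need, illustrates the quotient for two
scales, and then states and proves the theorem. Section~\ref{sec:concl}
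concludes.

\section{Definitions}\label{sec:def}

For a nonempty finite set $Y$, let $\cP_Y$ be the simplex of probability
measures on $Y$, with the $\ell^1$ distance. If $w\in\cP_Y$ has full support,
then
\[
\KL(u\|w):=\sum_{y\in Y}u(y)\log\frac{u(y)}{w(y)},\qquad 0\log 0:=0,
\]
is a continuous nonnegative function of $u\in\cP_Y$ that vanishes only at
$u=w$.

Let $X_1,\dots,X_r$ be nonempty finite sets. The \emph{boxes} of level $\ell$
are the elements of $B_\ell:=X_\ell\times\cdots\times X_1$, with
$B_0:=\{\varnothing\}$ and $X:=B_r$. The children of $b\in B_{\ell-1}$ are the
boxes $(x,b)$ with $x\in X_\ell$. For $p\in\cP_X$ we write $p^{(\ell)}$ for the
marginal on $B_\ell$, and
$p^{<\ell}(x\mid b):=p^{(\ell)}(x,b)/p^{(\ell-1)}(b)$ whenever the denominator
is positive. Throughout we fix $q\in\cP_X$ with full support and real numbers
$m_2,\dots,m_r>0$, and we put
\[
m_1:=1,\qquad c_0:=1,\qquad c_\ell:=m_1\cdots m_\ell .
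\]

\begin{definition}[Reinforcement process \cite{CCM}]\label{def:process}
Let $w\in\cP_X$ have full support. Start from $N_\varnothing:=n$. For
$\ell=1,\dots,r$, given the previous levels and independently for each
$b\in B_{\ell-1}$, let $(N_{(x,b)})_{x\in X_\ell}$ be multinomial with
$\lfloor m_\ell N_b\rfloor$ trials and probabilities $w^{<\ell}(\cdot\mid b)$.
We write $\bN=(N_b)$ for the array of all counts and $\PP_w$ for its law.
\end{definition}

Whatever $w$ is, the possible values of $\bN$ are the arrays $a=(a_b)$ of
nonnegative integers such that $a_\varnothing=n$ and
\begin{equation}\label{eq:constraint}
\sum_{x\in X_\ell}a_{(x,b)}=t_b:=\lfloor m_\ell\,a_b\rfloor,
\qquad b\in B_{\ell-1},\quad 1\le\ell\le r .
\end{equation}
We call these arrays \emph{realizable} and denote their set by $\fN_n$. The
restrictions of $a$ and $t$ to $B_\ell$ are written $a^{(\ell)}$ and
$t^{(\ell)}$.

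\begin{definition}[Empirical measure]\label{def:empirical}
For $a\in\fN_n$, define $p_a\in\cP_X$ by $p_a^{(0)}(\varnothing)=1$ and
\begin{equation}\label{eq:empirical}
p_a^{(\ell)}(x,b)=p_a^{(\ell-1)}(b)\,\kappa_a(x\mid b),\qquad
\kappa_a(x\mid b):=
\begin{cases}
a_{(x,b)}/t_b,& t_b>0,\\
q^{<\ell}(x\mid b),& t_b=0.
\end{cases}
\end{equation}
The empirical measure of the process is $\widehat p_n:=p_{\bN}$.
\end{definition}

The theorem concerns $\PP_q$. The other laws $\PP_w$ serve only in its proof,
and the map $a\mapsto p_a$ stays the same when $w$ varies.

\section{Large deviations through marginals}\label{sec:ldp}

For $w\in\cP_Y$ and a vector $k=(k_y)_{y\in Y}$ of nonnegative integers with
sum $|k|$, denote the ordinary multinomial probability by
\[
M_w(k):=|k|!\,\prod_{y\in Y}\frac{w(y)^{k_y}}{k_y!}.
\]
We need Boltzmann's estimate of $M_w$ with a bounded error allowed in the
counts. From now on $n\ge2$.

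\begin{lemma}\label{lem:boltzmann}
Fix $w\in\cP_Y$ with full support and $c,C>0$. If $u\in\cP_Y$ and
$|k_y-nc\,u(y)|\le C$ for all $y\in Y$, then
\[
\log M_w(k)=-nc\,\KL(u\|w)+O(\log n),
\]
where the implied constant depends only on $w$, $c$ and $C$.
\end{lemma}

\begin{proof}
Let $\varphi(s):=\int_0^s\log z\,\mathrm dz=s\log s-s$. Since the logarithm is
increasing, $\varphi(j)\le\log j!\le\varphi(j+1)+1$ for every integer $j\ge0$.
Since $\int_0^1|\log z|\,\mathrm dz=1$, the function $\varphi$ varies by
$O(\log n)$ on any interval of length $O(1)$ contained in $[0,O(n)]$. Hence
$\log j!=\varphi(s)+O(\log n)$ whenever $0\le s\le nc$ and $j=s+O(1)$. Applying
this to $|k|$ and to each $k_y$ gives
\[
\log M_w(k)=\varphi(nc)-\sum_y\varphi\bigl(nc\,u(y)\bigr)
+nc\sum_y u(y)\log w(y)+O(\log n).
\]
The first two terms on the right add up to $-nc\sum_y u(y)\log u(y)$.
\end{proof}

\subsection{The two-scale case}

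The mechanism is already visible for $r=2$. Regard $a^{(2)}$ as a table with
one row for each parent box. If the table is a multinomial sample from $q$, its
row sums are a multinomial sample from $q^{(1)}$. Conditioning them to equal
$t^{(1)}$ gives exactly the second step of the process. Thus
\[
\PP_q(\bN=a)=M_{q^{(1)}}\bigl(a^{(1)}\bigr)\,
\frac{M_{q}\bigl(a^{(2)}\bigr)}{M_{q^{(1)}}\bigl(t^{(1)}\bigr)}.
\]
Up to bounded errors, $a^{(1)}$, $a^{(2)}$ and $t^{(1)}$ are $np^{(1)}$,
$nm_2\,p$ and $nm_2\,p^{(1)}$, where $p=p_a$. By Lemma~\ref{lem:boltzmann} the
rate is
\[
\KL\bigl(p^{(1)}\|q^{(1)}\bigr)
+m_2\Bigl[\KL(p\|q)-\KL\bigl(p^{(1)}\|q^{(1)}\bigr)\Bigr].
\]
Rows that are empty, or nearly so, need no attention, because no row is ever
estimated on its own.

\subsection{The general hierarchy}

For $w\in\cP_X$ with full support and $p\in\cP_X$, set
\begin{equation}\label{eq:rate}
I_w(p):=\sum_{\ell=1}^r c_\ell\sum_{b\in B_{\ell-1}}p^{(\ell-1)}(b)\,
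\KL\bigl(p^{<\ell}(\cdot\mid b)\,\big\|\,w^{<\ell}(\cdot\mid b)\bigr),
\end{equation}
where the terms with $p^{(\ell-1)}(b)=0$ are zero.

\begin{theorem}[Camilli, Contucci and Mingione {\cite[Theorem~6]{CCM}}]
\label{thm:main}
Let $q\in\cP_X$ have full support and let $m_2,\dots,m_r>0$.
\begin{enumerate}
\item[(i)] $I_q$ is a continuous, good rate function on $\cP_X$, and its only
zero is $q$.
\item[(ii)] If $p\in\cP_X$, $a_n\in\fN_n$ and $p_{a_n}\to p$, then
\[
\frac1n\log\PP_q(\bN=a_n)\longrightarrow-I_q(p).
\]
\item[(iii)] For every closed $F\subseteq\cP_X$ and every open
$G\subseteq\cP_X$,
\[
\limsup_{n\to\infty}\frac1n\log\PP_q(\widehat p_n\in F)\le-\inf_F I_q,
\qquad
\liminf_{n\to\infty}\frac1n\log\PP_q(\widehat p_n\in G)\ge-\inf_G I_q .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w\in\cP_X$ be any measure with full support. Implied constants may depend
on $w$, on the sets $X_\ell$ and on the numbers $m_\ell$, but not on $n$ or on
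$a\in\fN_n$.

\medskip\noindent\emph{(i) The rate function.}
Put $D_\ell(p):=\KL(p^{(\ell)}\|w^{(\ell)})$, so that $D_0=0$. On the support
of $p^{(\ell)}$ we have
\[
\log\frac{p^{<\ell}(x\mid b)}{w^{<\ell}(x\mid b)}
=\log\frac{p^{(\ell)}(x,b)}{w^{(\ell)}(x,b)}
-\log\frac{p^{(\ell-1)}(b)}{w^{(\ell-1)}(b)} .
\]
Averaging under $p^{(\ell)}$ gives the chain rule: the inner sum in
\eqref{eq:rate}, which is nonnegative, equals $D_\ell(p)-D_{\ell-1}(p)$.
Therefore
\begin{equation}\label{eq:marginal}
I_w(p)=\sum_{\ell=1}^r c_\ell\bigl[D_\ell(p)-D_{\ell-1}(p)\bigr]
\;\ge\;\Bigl(\min_\ell c_\ell\Bigr)\KL(p\|w).
\end{equation}
The equality shows that $I_w(w)=0$ and that $I_w$ is continuous. Its sublevel
sets are then compact, because $\cP_X$ is. The inequality shows that $I_w$ is
positive away from $w$. The case $w=q$ is (i).

\medskip\noindent\emph{(ii) The local estimate.}
Let $a\in\fN_n$. Substitute
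$w^{<\ell}(x\mid b)=w^{(\ell)}(x,b)/w^{(\ell-1)}(b)$ in the law of the process.
By \eqref{eq:constraint}, the factor $w^{(\ell-1)}(b)$ occurs $t_b$ times in
the denominator, and $|a^{(\ell)}|=|t^{(\ell-1)}|$. This gives the exact
identity
\begin{equation}\label{eq:quotient}
\PP_w(\bN=a)
=\prod_{\ell=1}^r\prod_{b\in B_{\ell-1}}
\Biggl(t_b!\prod_{x\in X_\ell}
\frac{w^{<\ell}(x\mid b)^{a_{(x,b)}}}{a_{(x,b)}!}\Biggr)
=\prod_{\ell=1}^r
\frac{M_{w^{(\ell)}}\bigl(a^{(\ell)}\bigr)}
     {M_{w^{(\ell-1)}}\bigl(t^{(\ell-1)}\bigr)} .
\end{equation}
The two count vectors in the $\ell$-th quotient satisfy
\begin{equation}\label{eq:counts}
t^{(\ell-1)}=nc_\ell\,p_a^{(\ell-1)}+O(1),\qquad
a^{(\ell)}=nc_\ell\,p_a^{(\ell)}+O(1).
\end{equation}
Indeed, the second relation is exact for $\ell=0$. If it holds at $\ell-1$,
multiplying by $m_\ell$ and rounding down gives the first relation at $\ell$.
Multiplying that by $\kappa_a(x\mid b)\in[0,1]$ gives the second, since
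$t_b\,\kappa_a(x\mid b)=a_{(x,b)}$ (both sides vanish if $t_b=0$).

By \eqref{eq:counts}, Lemma~\ref{lem:boltzmann} applies with $c=c_\ell$ to both
the numerator and the denominator. The logarithm of the $\ell$-th quotient is
thus $-nc_\ell[D_\ell(p_a)-D_{\ell-1}(p_a)]+O(\log n)$. Summing over $\ell$ and
using \eqref{eq:marginal}, we obtain
\begin{equation}\label{eq:local}
\log\PP_w(\bN=a)=-nI_w(p_a)+O(\log n),\qquad a\in\fN_n .
\end{equation}
Taking $w=q$ and using the continuity of $I_q$ proves (ii).

\medskip\noindent\emph{(iii) The large deviation bounds.}
An array has a fixed number of entries, each $O(n)$ by \eqref{eq:counts}, so
$\log|\fN_n|=O(\log n)$. Summing the probabilities \eqref{eq:local} over the
arrays with $p_a\in F$ gives the upper bound:
\[
\PP_q(\widehat p_n\in F)\le\exp\Bigl(-n\inf_F I_q+O(\log n)\Bigr).
\]

For the lower bound, let $w\in G$ have full support, and let $a_n\in\fN_n$ be a
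most probable array under $\PP_w$. Then $\PP_w(\bN=a_n)\ge1/|\fN_n|$, so
\eqref{eq:local} forces $I_w(p_{a_n})\to0$. By \eqref{eq:marginal} and the
compactness of $\cP_X$, it follows that $p_{a_n}\to w$. In particular
$p_{a_n}\in G$ for large $n$, and (ii) yields
\[
\liminf_{n\to\infty}\frac1n\log\PP_q(\widehat p_n\in G)
\ge\lim_{n\to\infty}\frac1n\log\PP_q(\bN=a_n)=-I_q(w).
\]
Measures with full support are dense in $G$ and $I_q$ is continuous, so the
supremum of the right-hand side over such $w$ is $-\inf_G I_q$.
\end{proof}

\begin{remark}
A sequence as in (ii) exists for every $p\in\cP_X$, including boundary points.
Indeed, the most probable arrays under $\PP_w$ show that
\[
\limsup_{n\to\infty}\,\min_{a\in\fN_n}\|p_a-p\|_1\le\|w-p\|_1
\]
for each $w$ with full support, and $w$ can be taken arbitrarily close to $p$.
\end{remark}

\begin{remark}\label{rem:sharp}
Fix $C>0$. If $a\in\fN_n$ and $\|p_a-p\|_1\le C/n$, then \eqref{eq:counts}
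holds with $p$ in place of $p_a$. The same application of
Lemma~\ref{lem:boltzmann} gives
\[
\frac1n\log\PP_q(\bN=a)=-I_q(p)+O\Bigl(\frac{\log n}{n}\Bigr)
\]
uniformly over all $p\in\cP_X$. In \cite[Remark~4]{CCM} this error term is
stated for compact sets on which the parent marginals stay away from zero. That
restriction can be dropped.
\end{remark}

\begin{remark}
With $c_{r+1}:=0$, summation by parts in \eqref{eq:marginal} gives
\[
I_q(p)=\sum_{\ell=1}^r(c_\ell-c_{\ell+1})\,
\KL\bigl(p^{(\ell)}\|q^{(\ell)}\bigr).
\]
If every $m_\ell\le1$, the coefficients are nonnegative and $I_q$ is the
multiscale relative entropy of \cite{AA}. If every $m_\ell=1$, then
$t^{(\ell-1)}=a^{(\ell-1)}$, the product \eqref{eq:quotient} telescopes to
$M_q(a^{(r)})$, and one recovers Sanov's theorem on a finite alphabet.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the large deviation theorem of \cite{CCM} from the identity
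\eqref{eq:quotient} and Boltzmann's estimate. The identity also shows where the
multiscale structure comes from. Without reinforcement, the numerator of each
level cancels the denominator of the next. With reinforcement, the two factors
describe the same marginal at sample sizes close to $nc_\ell$ and
$nc_{\ell+1}$, and the mismatch leaves $c_\ell-c_{\ell+1}$ times the divergence
of that marginal. Since only marginals enter, the estimates hold uniformly up
to the boundary of the simplex. Since they hold for every base measure with
full support, they also supply the arrays needed for the lower bound.

\end{document}
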